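# How Wide Can the Latent Confounder Be? Sharp Thresholds for Generative Causal Inference with Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative models of a treatment, an outcome and two proxies in which the latent confounder is wider than the true one. One surplus dimension lets such a model fit the data exactly with a wrong causal effect. We show that the Bayesian posterior nevertheless finds the true effect up to a critical width, which we determine exactly. For the linear-Gaussian model, with a true confounder of dimension $k$ and proxies of dimensions $d_W$ and $d_Z$, the posterior is consistent if and only if the fitted dimension $H\ge k$ satisfies $H+k\le d_W+d_Z$. We also give the exact criterion for unrestricted categorical models, with any number of treatments. Well below the threshold, the effect is learned at the rate $n^{-1/2}$. In a window of at most two widths, it is learned more slowly. Above the threshold, it is not learned at all, although the observed distribution is still fitted at the rate $n^{-1/2}$. Completeness of the fitted model does not decide between these cases. The posterior can succeed when no fitted model is complete, and fail when almost every one is.

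## 1 Introduction

There are two common ways to use proxies of an unobserved confounder. One solves an integral equation for a *causal bridge* [5, 6]. The other fits a generative model with a latent confounder and intervenes in that model, as in the causal effect variational autoencoder (CEVAE) [2]. The generative approach requires a latent width. Since the true width is unknown, a generous value is usually chosen.

Meng et al. [1] combine the two approaches. They report that their bridge-based model is insensitive to the latent dimension, while a variational version with a prior on the confounder was unstable and sensitive to that prior. This raises a basic question. When does an over-sized generative model recover the causal effect without the help of a bridge?

Identification theory cannot answer it. A surplus latent variable may influence the treatment and the outcome but neither proxy, so the likelihood is maximized on a set that contains a range of effects. The answer depends on where in this set the learning procedure puts its mass. We resolve this for Bayesian learning, in the linear-Gaussian and categorical families.

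**In summary:**

1. We determine when an over-sized generative model learns the causal effect (Section 5). Specifically:
   - (a) We give the critical width in closed form for the linear-Gaussian model and for categorical models with a binary treatment (Theorems 1 and 2).
   - (b) For any number of treatments, and for Dirichlet priors on the latent distribution, we reduce the question to minimizing a quadratic in two integers (Theorem 3).
2. We examine three remedies (Section 5). A fixed sparse prior can postpone failure but cannot prevent it. A prior on the width works exactly when some proxy is larger than the confounder. Coupling with a bounded bridge works at every width.
3. We show that completeness of the fitted model is neither necessary nor sufficient for consistency (Section 6).

## 2 Related Work

Identification from two proxies is due to [4, 5], and the bridge approach was developed further in [6, 7]. Louizos et al. [2] justify the CEVAE by assuming that it recovers the joint law of the observed and latent variables.

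The closest work is that of Rissanen and Marttinen [3], who identify consistency of such models as an open question. They prove it for a linear model with the correct latent dimension, equal to one. They also show numerically that a second dimension admits an equally good fit with a wrong effect. More recently, Muller et al. [8] approximate the posterior under a prior on proximal generative models, and encourage completeness by making each proxy larger than the confounder. Raykov et al. [9] prove Bayesian consistency in the different setting of many causes. We know of no earlier necessary and sufficient condition on the fitted width.

In regular partially identified models, the posterior remains spread over the identified set [10]. Over-sized models are singular, and their posteriors favor the most singular parameters [11]. The resulting marginal likelihoods are known for several factorization models [12, 13, 14]. Rousseau and Mengersen [15] showed that sparse Dirichlet priors empty surplus mixture components. These results do not give the posterior of a quantity that varies among exact fits, which is what we need.

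Our reduction uses block elimination, as in [12]. Counting small singular values by their exponents is familiar from [16], and the lattice property of submodular minimizers is due to [17].

## 3 Background on the Causal Bridge

Let $X$ be the treatment, $Y$ the outcome and $U$ the confounder. Let $Z$ and $W$ be the treatment and outcome proxies.

**Assumption 1 (A1)** (Causal Graph): $U$ is a parent of every observed variable, and the other permitted edges are $Z\to X$, $X\to Y$ and $W\to Y$. In particular,
$$W\perp (Z,X)\mid U,\qquad (Y,W)\perp Z\mid (U,X).$$

This is the graph used in [1]. A causal bridge is a function $b$ with $\mathbb E(Y|x,z)=\mathbb E(b(W,x)|x,z)$. If a bridge exists and $Z$ is complete for $U$ given $X$, then $\mathbb E[Y|do(x)]=\mathbb E\,b(W,x)$ [5, 6]. In the families below, both requirements follow from rank conditions.

## 4 Generative Models and Learning Setup

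**Structural equation model (SEM).** Let $W\in\mathbb R^{d_W}$, $Z\in\mathbb R^{d_Z}$ and $X,Y\in\mathbb R$. The model of width $H$ is
$$\begin{pmatrix}Z\\X\end{pmatrix}=\mathsf G^\top U+\varepsilon_1,\qquad \begin{pmatrix}W\\Y-\tau X\end{pmatrix}=\begin{pmatrix}\mathsf A\\ \mathsf C\end{pmatrix}U+\varepsilon_2,$$
where $U\sim\mathcal N(0,I_H)$ and $\varepsilon_i\sim\mathcal N(0,\Psi_i)$ are independent. The unrestricted covariances $\Psi_i\succ0$ absorb the edges $Z\to X$ and $W\to Y$. The causal effect is $\tau$, and we observe $n$ independent copies of $(X,Z,W,Y)$. This is the multivariate version of the SEM analyzed in [1].

**Categorical model.** Let $U,W,Z,Y,X$ have $H,d_W,d_Z,d_Y,L$ levels, with $d_Y,L\ge2$. The parameters are the tables
$$\mathsf A=[p(w|u)]\in\mathbb R^{d_W\times H},\qquad \mathsf G_x=[p(u,z,x)]\in\mathbb R^{H\times d_Z},\qquad \mathsf C_x\in\mathbb R^{c\times H}.$$
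The meaning of $\mathsf C_x$ depends on the design.

- *One sample.* We observe $n$ copies of $(X,Z,W,Y)$. The rows of $\mathsf C_x$ are $p(y,w|u,x)$ for $y<d_Y$, so $c=d_W(d_Y-1)$.
- *Two samples*, as in [1]. We observe $n$ copies of $(X,Z,W)$ and $n$ independent copies of $(X,Z,Y)$. The rows are $p(y|u,x)$ for $y<d_Y$, so $c=d_Y-1$.

The target is any nonconstant linear function of the distributions $p(y|do(x))$, such as an average treatment effect. Up to an additive constant, it is
$$\tau=\sum_x\ell_x^\top\mathsf C_x\sum_{x'}\mathsf G_{x'}\mathbf 1,\qquad\text{with some }\ell_x\ne0 .$$

**Assumption 2 (A2)** (Completeness of the Truth): The data come from the same family with width $k\ge1$, and $\mathsf A^0$ has rank $k$. In the SEM, $\operatorname{Cov}(U,Z|X)$ has rank $k$. In the categorical model, every $\mathsf G_x^0$ has rank $k$ and all probabilities are positive. Here the index $0$ marks true values.

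**Assumption 3 (A3)** (Prior): In the SEM, the prior has a bounded density on $\{|\tau|<\bar\tau,\ \Psi_i\succ0\}$, where $|\tau_0|<\bar\tau<\infty$. This density is bounded away from zero on compact subsets. In the categorical model, the weights $p(u)$ and the tables $p(z,x|u),\mathsf A,\mathsf C_x$ have joint density $\pi\cdot\prod_up(u)^{a-1}$, with $a>0$. The function $\pi$ is bounded. It is bounded away from zero whenever the tables stay in a compact subset of the interior of their polytope.

The uniform prior on $(\mathsf A,\mathsf C,\mathsf G)$ is the case of constant $\pi$ and $a=Ld_Z$.

**Three regimes.** Let $\Pi_n$ be the posterior at width $H\ge k$, and let $\hat\tau_n$ be a draw from it. Probabilities refer to both the data and the draw. We call the width $H$

- *regular* if $\hat\tau_n-\tau_0=O_P(n^{-1/2})$;
- *critical* if $P\big(n^{-1/2+\epsilon_n}\le|\hat\tau_n-\tau_0|\le n^{-\epsilon_n}\big)\to1$ for every $\epsilon_n\downarrow0$;
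- *failing* if $\sup_y\Pi_n(|\tau-y|\le\epsilon_n)\to0$ in probability for every $\epsilon_n\downarrow0$.

At a critical width, the posterior is consistent but slower than $n^{-1/2}$. At a failing width, no shrinking interval retains posterior mass.

Let $\eta$ denote the observed covariance matrix or the vector of observed cell probabilities. We measure the error of fit by $r=|\eta-\eta_0|$. All norms are Euclidean or Frobenius.

## 5 The Critical Width

The likelihood alone does not determine the effect.

**Proposition 1** (Exact Fits with Wrong Effects) *For every $H>k$, the parameters with $r=0$ have effects that cover an interval around $\tau_0$.*

The posterior can determine it. All results below assume A1–A3, and their proofs are in the Appendix.

**Theorem 1** (Critical Width of the SEM) *Let*
$$H^*=d_W+d_Z-k .$$
*The posterior of $\tau$ at width $H\ge k$ is consistent if and only if $H\le H^*$. The width $H=k$ is regular. A width $H>k$ is*

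- *regular if $H\le H^*-2$, or if $H=H^*-1$ and $\min(d_W,d_Z)=k$;*
- *critical if $H=H^*$, or if $H=H^*-1$ and $\min(d_W,d_Z)>k$;*
- *failing if $H>H^*$.*

Informally, each of the $d_W+d_Z-2k$ spare proxy coordinates takes up one of the $H-k$ surplus latent directions. Any direction left over is free to confound $X$ and $Y$.

**Theorem 2** (Critical Width of the Categorical Model) *Let the treatment be binary and let $a>2d_Z-k$, which includes the uniform prior. Put*
$$H^*=\max\{k,\ d_W-k+1,\ d_Z-c+1\}.$$
*The width $H=k$ is regular. A width $H>k$ is regular if $H<H^*$, critical if $H=H^*$, and failing if $H>H^*$.*

These results give rules that do not require knowing $k$. Any width $H\ge k$ is regular if $d_W+d_Z\ge2H+1$ in Theorem 1, or if $d_W\ge2H-1$ in Theorem 2.

**The general criterion.** Both theorems are cases of one result. Put
$$h=H-k,\qquad m=d_W-k,\qquad q=d_Z-k .$$
In the categorical model set $j=(L-1)k$. In the SEM set $L=j=c=1$. For integers $(h-m)_+\le s\le h$ and $(c-q)_+\le e\le c$, define
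$$f(s,e)=s(s+m-h)+(j+Lq)(h-s)+L\big[e(e+q-c)+s(c-e)\big].\tag{1}$$
Let $\lambda=\min f$. Call a pair $(s,e)$ *safe* if $se=0$.

**Theorem 3** (Trichotomy) *The width $H=k$ is regular. Let $H>k$.*

*(i) In the SEM, and in the categorical model with $ah>\lambda$, the width $H$ is regular if every minimizer of $f$ is safe. It is critical if some but not all minimizers are safe, and failing if none is.*

*(ii) In the categorical model with $ah<\lambda$, the width $H$ is regular.*

*In all these cases, a posterior draw satisfies $r=O_P(n^{-1/2})$.*

Thus the rate at which the model fits the data does not reveal a failure. In part (ii), the prior empties the surplus classes, as in [15]. This protection is limited.

**Corollary 1** (Wide Models Fail) *In the categorical model, for every fixed $a>0$, all sufficiently large widths are failing.*

**Corollary 2** (A Prior on the Width) *In either family, put positive prior mass on finitely many widths, including $k$ and some larger width. If $\max(d_W,d_Z)>k$, then $\hat\tau_n-\tau_0=O_P(n^{-1/2})$. If $d_W=d_Z=k$, the posterior of $\tau$ is inconsistent.*

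**Coupling with the causal bridge.** Call a fitted model *coupled* if its outcome decoder factors through its proxy decoder. This means $\mathsf C=b^\top\mathsf A$ in the SEM, and $\ell_x^\top\mathsf C_x=b_x^\top\mathsf A$ for all $x$ in the categorical model. The next bound is a finite-dimensional form of known well-posedness and double robustness results [6, 7]. We include it for comparison.

**Proposition 2** *A coupled model of any width satisfies $|\tau-\tau_0|\le C_0(1+|b|)\,r$, where $C_0$ does not depend on $H$.*

A bounded bridge therefore turns a good fit into a good causal estimate at every width. Theorems 1–3 say exactly when the posterior can do without one.

## 6 Examples

The table applies Theorems 1 and 2. The categorical rows use binary $X$ and $Y$ and the uniform prior.

| Model | $k$ | $d_W=d_Z$ | Regular | Critical | Failing |
|---|---|---|---|---|---|
| SEM | 1 | 5 | $1\le H\le7$ | $H=8,9$ | $H\ge10$ |
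| Categorical, one sample | 2 | 6 | $2\le H\le4$ | $H=5$ | $H\ge6$ |
| Categorical, two samples | 2 | 6 | $2\le H\le5$ | $H=6$ | $H\ge7$ |

**Success without completeness.** Take $H=7$ in the first row. The fitted confounder is larger than either proxy, so neither proxy can be complete for it. The effect is still learned at the rate $n^{-1/2}$.

**Failure despite completeness.** Take $H=6$ in the second row. The true model is complete and has a bridge. The same holds for almost every model under the prior, and hence under the posterior. The effect is nevertheless not learned. By Proposition 2 and Theorem 3, the bridges of posterior draws grow at least as fast as $\sqrt n$.

## 7 Conclusions

An over-sized generative model does not identify the causal effect, yet its posterior recovers the effect up to a sharp critical width. This width depends only on the sizes of the variables, the design and the Dirichlet parameter. It does not depend on the strength of the confounding or on the noise in the proxies.

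**Limitations** The results concern exact posteriors at fixed dimensions, in linear-Gaussian and categorical families that allow the edges $Z\to X$ and $W\to Y$. They do not cover variational approximations, gradient-based point estimates or nonlinear decoders of a continuous confounder. Theorem 3 omits the single boundary value $a=\lambda/h$.

## Summary of Appendix Content

- **Section A:** A common normal form for both families, and Proposition 1.
- **Section B:** The distribution of the spurious effect.
- **Section C:** Theorem 3 and Corollary 2.
- **Section D:** Theorems 1 and 2, and Corollary 1.
- **Section E:** Proposition 2.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $\delta$ or the fitted parameter. Empty matrices are allowed.

## A Normal Form

The surplus dimensions will be described by a *core* $\xi=(A,J,(C_x,G_x)_{x\le L})$, where
$$A\in\mathbb R^{m\times h},\quad J\in\mathbb R^{h\times j},\quad C_x\in\mathbb R^{c\times h},\quad G_x\in\mathbb R^{h\times q}.$$
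Its misfit and its spurious effect are
$$\rho(\xi)^2=|AJ|^2+\sum_x\big(|AG_x|^2+|C_xG_x|^2\big),\qquad \Phi(\xi)=\sum_x\ell_x^\top C_xJ\omega_x .$$
The $\omega_x$ are fixed nonzero vectors, defined below. In the SEM, $\ell_1=-1$ and $\omega_1=1$.

Fix a small $r_0>0$, and let $\Theta_0$ be the set of parameters allowed by the prior with $r\le r_0$. This set is bounded. In the SEM, this is because $\tau$ and the observed covariance are bounded.

**Lemma 1** *The set $\Theta_0$ is covered by finitely many charts with bounded coordinates $(\beta,E,\xi)$ and Jacobians bounded above and below. The dimension $d_0$ of $E$ does not depend on $H$. In each chart,*
$$r\asymp|E|+\rho(\xi),\qquad \tau-\tau_0=\Phi(\xi)+O(|E|).\tag{2}$$
*One chart contains a neighborhood of an interior parameter with $E=0$ and $\xi=0$.*

**Proof:** Choose a fixed invertible $P$ with $P\mathsf A^0=\binom M0$, where $M$ is an invertible $k\times k$ matrix. In the categorical model, take the first row of $P$ to be $\mathbf 1^\top$. This is possible since $\mathbf 1^\top\mathsf A^0\neq0$. Write
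$$P\mathsf A=\binom{\mathsf B}{\mathsf A'},\qquad \mathsf C_x'=\mathsf C_x-\mathsf C_x^0M^{-1}\mathsf B .$$

*Categorical model.* Since $\mathsf G_x^0\mathbf 1\ne0$, the kernel of $\mathsf G^0_x$ has a complement that contains $\mathbf 1$. Hence there are invertible $Q_x$ with
$$M\mathsf G_x^0Q_x=(I_k\ \ 0),\qquad Q_x^{-1}\mathbf 1=\binom{\alpha_x}0,\qquad \alpha_x\ne0 .$$
The observed probabilities are linearly equivalent to the matrices $\mathsf A\mathsf G_x$ and $\mathsf C_x\mathsf G_x$. Therefore
$$r\asymp\sum_x\Big(|\mathsf B\mathsf G_xQ_x-(I_k\ 0)|+|\mathsf A'\mathsf G_xQ_x|+|\mathsf C_x'\mathsf G_xQ_x|\Big).\tag{3}$$

On $\Theta_0$, the product of $\mathsf B$ with the first $k$ columns of $\mathsf G_1Q_1$ has determinant at least $1/2$. By the Cauchy–Binet formula, there is a set $\mathcal I$ of $k$ latent indices for which the corresponding minors of both factors exceed a small fixed constant in absolute value. Each $\mathcal I$ defines a chart. In that chart, $p(u)\gtrsim1$ for $u\in\mathcal I$.

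Relabel so that $\mathcal I=\{1,\dots,k\}$. The matrix $T=\binom{\mathsf B}{0\ \ I_h}$ and its inverse are then bounded. Define coordinates by
$$T\mathsf G_xQ_x=\begin{pmatrix}I_k+E_x&E_x'\\K+J_x&G_x\end{pmatrix},\qquad J_1=0,$$
$$\mathsf A'T^{-1}=(D-AK,\ A),\qquad \mathsf C_x'T^{-1}=\big(D_x-C_x(K+J_x),\ C_x\big).$$
Put $\beta=(\mathsf B,K)$, $J=(J_2,\dots,J_L)$ and $E=(D,(E_x,E_x',D_x)_x)$. Normalization fixes the first row of $\mathsf B$ and restricts $E$ to a fixed linear hyperplane, which we identify with $\mathbb R^{d_0}$. The coordinate map and its inverse are rational, with powers of $\det T$ as denominators. So both have bounded derivatives.

Up to errors of order $\sum_x(|E_x|+|E_x'|)$, multiplication gives
$$\mathsf A'\mathsf G_xQ_x=(D+AJ_x,\ AG_x),\qquad \mathsf C_x'\mathsf G_{x'}Q_{x'}=\big(D_x+C_x(J_{x'}-J_x),\ C_xG_{x'}\big).$$
Since $J_1=0$, substitution into (3) proves the first half of (2). Substitution into the definition of $\tau$ gives
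$$\tau-\tau_0=\sum_x\ell_x^\top C_x\sum_{x'}(J_{x'}-J_x)\alpha_{x'}+O(|E|).$$
The inner sum equals $J\omega_x$ for a fixed vector $\omega_x$. This vector is nonzero, because the differences $J_{x'}-J_x$ with $x'\ne x$ vary freely.

For the last claim, split the true class $k$ into $h+1$ equal copies. Then $\mathsf A'=0$, $\mathsf C_x'=0$ and $r=0$. Moreover, $\mathsf G_xQ_x$ does not depend on $x$, and its last $q$ columns vanish. Hence $E=0$ and $\xi=0$. Both minors for $\mathcal I=\{1,\dots,k\}$ are nonzero.

*SEM.* Let $\mathsf S=\operatorname{Cov}(X,(Z,X))$, a row vector. In the matrix $\binom{\mathsf G^0}{\mathsf S^0}$, the Schur complement of the entry $\operatorname{Var}X$ is $\operatorname{Cov}(U,Z|X)$. By A2, this matrix has rank $k+1$. Choose an invertible $Q$ with
$$M\mathsf G^0Q=(I_k\ \ 0\ \ 0),\qquad \mathsf S^0Q=(0\ \ 0\ \ 1),$$
where the blocks have widths $k,q,1$. Define the charts and $T$ as before, and put
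$$T\mathsf GQ=\begin{pmatrix}I_k+E_1&E_2&E_3\\K&G_1&J\end{pmatrix},\quad \mathsf A'T^{-1}=(D-AK,\ A),\quad \mathsf C'T^{-1}=(D_1-C_1K,\ C_1).$$
Replace $\tau$ by $E_4=\tau-\tau_0+C_1J$. Replace $(\Psi_1,\Psi_2)$ by $E_5$, the errors in the covariance matrices of $(Z,X)$ and $(W,Y)$. These substitutions are triangular, with Jacobian one. Let $E=(E_1,\dots,E_5,D,D_1)$.

The remaining observed covariances are $\mathsf A\mathsf G$ and $\mathsf C\mathsf G+\tau\mathsf S$. The error in $\mathsf B\mathsf GQ$ is $(E_1,E_2,E_3)$. Up to terms of order $|(E_1,E_2,E_3,E_5)|$, the errors in $\mathsf A'\mathsf GQ$ and $(\mathsf C\mathsf G+\tau\mathsf S)Q$ are
$$(D,\ AG_1,\ AJ)\qquad\text{and}\qquad(D_1,\ C_1G_1,\ E_4).$$
This proves (2). Padding the true loadings with zeros gives $E=0$ and $\xi=0$. ∎

**Proof of Proposition 1:** Near the interior point of Lemma 1, set $E$, $A$ and all $G_x$ to zero, and vary $J$ and the $C_x$. Then $r=0$, while $\tau-\tau_0=\Phi$ takes all sufficiently small values. ∎

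## B Distribution of the Spurious Effect

Let $h\ge1$, and let $\gamma$ be the standard Gaussian law of $\xi$. Define
$$\mathcal Z_\delta=\int e^{-\rho^2/2\delta^2}d\gamma,\qquad d\nu_\delta=\mathcal Z_\delta^{-1}e^{-\rho^2/2\delta^2}d\gamma .$$

**Lemma 2** *Let $\delta=2^{-N}$ with $N\ge1$. For some integer $\mu\ge1$,*
$$\mathcal Z_\delta\asymp\delta^\lambda N^{\mu-1}.\tag{4}$$
*Under $\nu_\delta$, the variable $\Phi$ has the law of $Sg$, where $g$ is standard normal and independent of $S>0$. As $N\to\infty$:*

*(a) if every minimizer of $f$ is safe, then $S=O_P(\delta)$;*

*(b) if some but not all are safe, then $P(\delta^{1-\epsilon_N}\le S\le\delta^{\epsilon_N})\to1$ for every $\epsilon_N\downarrow0$;*

*(c) if none is safe, then $1/S=O_P(1)$.*

**Proof:** *Step 1: an exact representation.* Condition on $A$, and rotate the latent coordinates so that $A^\top A=\operatorname{diag}(\sigma_1^2,\dots,\sigma_h^2)$. Put $v_i=\delta^2+\sigma_i^2$.

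The terms of $\rho^2$ that contain $A$ reweight each of the $j+Lq$ columns of $J,G_1,\dots,G_L$. Each column contributes the factor $\prod_i(\delta^2/v_i)^{1/2}$, and its entries become independent $\mathcal N(0,\delta^2/v_i)$ variables.

For the other terms, let $\Xi_x$ be independent standard Gaussian $c\times q$ matrices, and write
$$e^{-|C_xG_x|^2/2\delta^2}=\mathbb E\,e^{\mathrm i\langle\Xi_x,C_xG_x\rangle/\delta}.$$
Integrating out $G_x$ leaves $\prod_i\exp(-|\Xi_x^\top C_{x,i}|^2/2v_i)$, where $C_{x,i}$ is column $i$ of $C_x$.

Let $\zeta_{x,1}^2,\dots,\zeta_{x,c}^2$ be the eigenvalues of $\Xi_x\Xi_x^\top$. It follows that $\mathcal Z_\delta=\mathbb E\,w$, where
$$w=\prod_{i=1}^h\Big[(\delta^2/v_i)^{(j+Lq)/2}\prod_{x=1}^L\prod_{i'=1}^c(1+\zeta_{x,i'}^2/v_i)^{-1/2}\Big].$$
It also follows that $\Phi$ can be sampled in two stages. First draw $(A,\Xi)$ from the Gaussian law tilted by $w$. Then draw the columns of $C_x$ and the rows of $J$ independently, with
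$$C_{x,i}\sim\mathcal N\big(0,(I_c+\Xi_x\Xi_x^\top/v_i)^{-1}\big),\qquad J_{i\cdot}\sim\mathcal N\big(0,(\delta^2/v_i)I_j\big).$$

Given $(A,\Xi,J)$, the variable $\Phi$ is centered Gaussian with variance $S^2=\sum_xS_x^2$, where
$$S_x^2=\delta^2|\omega_x|^2\sum_ig_{x,i}^2\,\ell_x^\top(v_iI_c+\Xi_x\Xi_x^\top)^{-1}\ell_x .\tag{5}$$
Here $g_{x,i}=\sqrt{v_i}\,(J\omega_x)_i/(\delta|\omega_x|)$ is standard normal and independent of $(A,\Xi)$.

*Step 2: singular values as a path.* For $t=1,\dots,N$, let
$$s_t=\#\{i:\sigma_i\le2^{-t}\},\qquad e_{x,t}=\#\{i':\zeta_{x,i'}\le2^{-t}\},\qquad z_t=(s_t,e_{1,t},\dots,e_{L,t}).$$
The path $(z_t)$ is coordinatewise nonincreasing, and each $(s_t,e_{x,t})$ lies in the domain of $f$. Put $F(z)=L^{-1}\sum_xf(s,e_x)$, which is an integer. We claim that, uniformly over all such paths,
$$\mathbb E[w;\ \text{path}]\asymp2^{-\sum_tF(z_t)}.\tag{6}$$

Define the depth of $y\ge0$ by $\operatorname{dep}(y)=\#\{1\le t\le N:y\le2^{-t}\}$. The $\min(m,h)$ nonzero singular values $y_1\le y_2\le\cdots$ of a standard Gaussian $m\times h$ matrix have density proportional to [18, Section 3.2]
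$$\prod_iy_i^{|m-h|}e^{-y_i^2/2}\prod_{i<i'}(y_{i'}^2-y_i^2).$$
Hence the probability that they have given depths $n_1\ge n_2\ge\cdots$ is of order
$$\prod_i2^{-n_i(|m-h|+2i-1)}=2^{-\sum_ts_t(s_t+m-h)}.\tag{7}$$
For the upper bound, use $y_{i'}^2-y_i^2\le y_{i'}^2$. This bound survives multiplication of the density by any fixed polynomial. For the lower bound, restrict the numbers $2^{n_i}y_i$ to fixed disjoint closed subintervals of $(1/2,1)$, in increasing order. The equality in (7) follows by summing, for each $t$, over $i\le s_t-(h-m)_+$. Likewise, $\Xi_x$ contributes $2^{-\sum_te_{x,t}(e_{x,t}+q-c)}$.

If all singular values are at most one, then
$$v_i\asymp4^{-\operatorname{dep}(\sigma_i)},\qquad 1+\zeta^2/v_i\asymp4^{(\operatorname{dep}(\sigma_i)-\operatorname{dep}(\zeta))_+}.$$
The last exponent counts the times $t$ with $\sigma_i\le2^{-t}<\zeta$. Therefore
$$w\asymp\prod_t2^{-(j+Lq)(h-s_t)-\sum_xs_t(c-e_{x,t})}.$$
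Without the restriction on singular values, the upper bound holds up to a fixed power of $1+|A|$. Together with (7), this proves (6). The same bound with an extra polynomial factor shows that $|A|+|\Xi|=O_P(1)$ under the tilted law.

*Step 3: the size of $S$.* Let $\Lambda_x$ be the number of times $t$ at which $(s_t,e_{x,t})$ is not safe. Then
$$\Lambda_x=\min\{\operatorname{dep}(\sigma_{\min}),\operatorname{dep}(\zeta_{x,\min})\}.$$
So $v_{\min}+\zeta_{x,\min}^2$ equals $4^{-\Lambda_x}$ up to a factor $e^{O_P(1)}$.

The largest quadratic form in (5) lies between $\langle\ell_x,o\rangle^2/(v_{\min}+\zeta_{x,\min}^2)$ and $|\ell_x|^2/(v_{\min}+\zeta_{x,\min}^2)$. Here $o$ is a uniformly chosen unit vector in the lowest eigenspace of $\Xi_x\Xi_x^\top$. The tilt is rotation invariant, so $o$ is uniform on the sphere. Consequently,
$$\log_2S=-N+\max_{x:\,\ell_x\ne0}\Lambda_x+O_P(1).\tag{8}$$

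*Step 4: counting paths.* The only mixed term of $f$ is $-Lse$. Thus $f(y\wedge y')+f(y\vee y')\le f(y)+f(y')$, and the minimizers of $f$ are closed under coordinatewise minima and maxima. A state minimizes $F$ exactly when each $(s,e_x)$ minimizes $f$. So $F$ has a least minimizer $\underline z$ and a greatest minimizer $\bar z$, obtained by repeating those of $f$ in every arm.

Let $\mu$ be the largest size of a totally ordered set of minimizers of $F$. A path is determined by the times $N_z$ that it spends in each state. Fix its set of visited states, and fix the times in nonminimizing states, with total $R$. At most $(N+1)^{\mu-1}$ paths remain, and by (6) each has mass $\lesssim2^{-\lambda N-R}$.

Summing these geometric series gives the upper bound in (4). Paths within a largest ordered set of minimizers give the lower bound. The same sum shows that $R=O_P(1)$.

In case (a), $\Lambda_x\le R$. In case (c), $N-\Lambda_x\le R$. Both conclusions follow from (8).

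In case (b), $\underline z$ is safe in every arm and $\bar z$ is safe in none, so $\mu\ge2$. Let $z$ be either of these states. It is comparable with every minimizer, so a path visits at most $\mu-1$ other minimizers. Fixing $N_z$ as well therefore leaves at most $(N+1)^{\mu-2}$ paths. Hence
$$P(N_z\le t)\lesssim(1+t)/N .$$
Since $N_{\bar z}\le\Lambda_x\le N-N_{\underline z}$, the conclusion again follows from (8). ∎

## C Proofs of Theorem 3 and Corollary 2

**Likelihood bounds.** Let $\hat\eta$ be the empirical second moments or cell frequencies, so that $\hat\eta-\eta_0=O_P(n^{-1/2})$. The likelihood ratio relative to the truth satisfies
$$\log\mathcal L_n=n\big[\mathrm{KL}(\hat\eta\|\eta_0)-\mathrm{KL}(\hat\eta\|\eta)\big],$$
where the divergences are added if there are two samples. For $\hat\eta$ near $\eta_0$, we have $\mathrm{KL}(\hat\eta\|\eta)\gtrsim\min(1,|\hat\eta-\eta|^2)$. The reverse bound holds when $\eta$ is also near $\eta_0$.

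Therefore, on events of probability arbitrarily close to one for large $n$,
$$\mathcal L_n\lesssim e^{-\epsilon_0n\min(1,r^2)}\ \text{ everywhere},\qquad \mathcal L_n\gtrsim1\ \text{ where }r=O(n^{-1/2}),$$
for a fixed $\epsilon_0>0$. We work on these events. By (2), we may choose $\delta=2^{-N}\asymp n^{-1/2}$ so that in every chart
$$\mathcal L_n\lesssim\exp\{-(|E|^2+\rho^2)/2\delta^2\}.\tag{9}$$

**Lower bound on the evidence.** Let $\mathcal E_n=\int\mathcal L_n\,d\Pi$, where $\Pi$ is the prior. Let $V$ be the volume of $\{|\xi|\le1,\ \rho\le\delta\}$. Since $\rho$ is homogeneous of degree two, the set $\{|\xi|\le t,\ \rho\le t^2\delta\}$ has volume $t^{\dim\xi}V$.

For $t\ge1$, the Lebesgue integrand of $\mathcal Z_\delta$ is at most $e^{-t^2/2}$ outside this set. Summing over integers $t$ gives $\mathcal Z_\delta\lesssim V$.

Now take $t$ small and fixed, take $|E|\le\delta$, and take $\beta$ near the interior point of Lemma 1. The prior density and the likelihood ratio are bounded below on this set. Hence
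$$\mathcal E_n\gtrsim\delta^{d_0}\mathcal Z_\delta .\tag{10}$$
In particular, the complement of $\Theta_0$ has exponentially small posterior mass.

**Bounded prior densities.** Consider any part of a chart where the prior density is bounded. The coordinates are bounded, so Lebesgue measure in $\xi$ is at most a constant multiple of $\gamma$. By (9) and (10), the posterior measure of $(E,\xi)$ on this part is at most a constant multiple of
$$\mathcal N(0,\delta^2I_{d_0})\otimes\nu_\delta .\tag{11}$$
It therefore suffices to check each conclusion under (11).

Under (11), we have $E=O_P(\delta)$. We also have $\rho=O_P(\delta)$, because (4) gives
$$\int e^{3\rho^2/8\delta^2}d\nu_\delta=\mathcal Z_{2\delta}/\mathcal Z_\delta\lesssim1 .$$
Thus $r=O_P(\delta)$. By (2), cases (a) and (b) of Lemma 2 give the regular and critical regimes. In case (c), the probability that $|\Phi-y|\le\epsilon_n+O(|E|)$ is at most a constant times
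$$\mathbb E\min\{1,(\epsilon_n+|E|)/S\}.$$
This tends to zero and does not depend on $y$, which gives the failing regime.

This proves the theorem for the SEM. It also covers $H=k$ in both families. In that case the core is empty, $\mathcal Z_\delta=1$, $\Phi=0$, and the prior density is bounded on the chart.

**Dirichlet weights.** Consider the categorical model with $h\ge1$, and put $d_1=Ld_Z$. In the coordinates $(\mathsf A,\mathsf C,\mathsf G)$, the prior density is $\lesssim\prod_up(u)^{a-d_1}$. Within a chart, only the $h$ surplus classes $u\notin\mathcal I$ can have small weights. The row of $\mathsf G$ for such a class is a fixed invertible linear function of the corresponding row of $(K,J,G_1,\dots,G_L)$.

Divide the chart into shells on which $2^{-i_u-1}<p(u)\le2^{-i_u}$ for $u\notin\mathcal I$. Rescale the surplus rows by $2^{i_u}$. By (9), a shell contributes at most a constant times
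$$\delta^{d_0}\Big(\prod_u2^{-ai_u}\Big)\,\mathbb E_\gamma\exp\Big\{-\frac1{2\delta^2}\Big|\sum_u2^{-i_u}\mathcal R_u\Big|^2\Big\}$$
to the evidence. Here $\mathcal R_u$ is the contribution of index $u$ to the matrix products in $\rho$.

Under $\gamma$, the $\mathcal R_u$ are independent and identically distributed. Each is a mixture of centered Gaussians, so their characteristic function $\varphi$ is nonnegative. Let $\Gamma$ be a standard Gaussian vector. The last expectation equals the left side below, and Hölder's inequality gives
$$\mathbb E\prod_u\varphi(2^{-i_u}\Gamma/\delta)\le\prod_u\mathcal Z_{2^{i_u}\delta}^{1/h}.$$
By (4) and $\mathcal Z\le1$, the shell contributes at most a constant times
$$\delta^{d_0}\prod_u\psi(i_u),\qquad \psi(i)=2^{-ai-\lambda(N-i)_+/h}\big(1+(N-i)_+\big)^{(\mu-1)/h}.\tag{12}$$

*Case $ah>\lambda$.* Here $\psi(i)\lesssim\mathcal Z_\delta^{1/h}2^{-(a-\lambda/h)i}$. By (10), the shells with $\max_ui_u>t$ have posterior mass $\lesssim2^{-(a-\lambda/h)t}$, uniformly in $n$. On the other shells the prior density is bounded, so (11) applies. Letting $n\to\infty$ and then $t\to\infty$ proves part (i).

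*Case $ah<\lambda$.* Here $\psi(i)\lesssim\delta^a2^{-\epsilon_1|N-i|}$ for some $\epsilon_1>0$. We need a matching lower bound on the evidence.

Take $\mathsf B,A,C_x$ in small fixed neighborhoods of their values at the split point of Lemma 1. Take $|E|\le\delta$, and let every entry in the surplus rows of $\mathsf G$ lie in $[\delta,2\delta]$. The first $k$ rows of $\mathsf G$ are then close to $\mathsf G^0$, all conditional tables stay in a compact interior set, and $r=O(\delta)$. Hence
$$\mathcal E_n\gtrsim\delta^{d_0}(\delta^{a-d_1}\delta^{d_1})^h=\delta^{d_0+ah}.$$

By (12), the surplus weights are $O_P(\delta)$. So are $J$ and the $G_x$, and therefore $\Phi$ and $\rho$. Inserting a factor $|E|/\delta$ in the shell integrals changes only the constant, so $E=O_P(\delta)$ as well. Now (2) proves part (ii). ∎

**Proof of Corollary 2:** The observed matrix $\mathsf A^0\mathsf G^0$, or $\mathsf A^0\mathsf G^0_x$, has rank $k$. Widths below $k$ therefore keep $r$ bounded away from zero and have exponentially small evidence. The width $k$ has evidence of order $\delta^{d_0}$.

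Let $H>k$. The four products in (1) are nonnegative. They vanish together only if $s=h$, $e=c$ and $m=q=0$.

If $m+q>0$, then $\lambda>0$. By (9) and (4) in the SEM, and by summing (12) for any $a>0$ in the categorical model, the evidence is $o(\delta^{d_0})$. The posterior thus selects the regular width $k$.

If $m=q=0$, then $\lambda=0$ and $\mathcal Z_\delta=1$. Every $H\ge k$ then has evidence of order $\delta^{d_0}$ and retains posterior mass. For $H>k$, the only feasible pair is $(h,c)$. It is not safe, so these widths are failing. ∎

## D Proofs of Theorems 1 and 2 and Corollary 1

Write $\Delta=q-c$ and $v=e+\Delta$. The lower constraint on $e$ says that $e\ge0$ and $v\ge0$. From (1),
$$f(s+1,e)-f(s,e)=2s+1+m-h-j-Lv,\tag{13}$$
$$f(s,e+1)-f(s,e)=L(e+v+1-s).\tag{14}$$
We may assume $h\ge1$.

**Proof of Theorem 1:** Put $\chi=h-m-q=H-H^*$. The range of $s$ is $(q+\chi)_+\le s\le q+\chi+m$. By (14), the best $e$ is $0$ for $s<q$ and $1$ for $s>q$. Both values are optimal for $s=q\ge1$. By (13), the function $f_*(s)=\min_ef(s,e)$ satisfies
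$$f_*(s+1)-f_*(s)=2(s-q)-\chi+\mathbf 1\{s<q\}.$$

- If $\chi\ge1$, every feasible $s$ exceeds $q$. No minimizer is safe.
- If $\chi=0$, then $s=q$ is optimal. For $q\ge1$, both $(q,0)$ and $(q,1)$ are minimizers. For $q=0$, both $(0,1)$ and $(1,1)$ are. Some but not all minimizers are safe.
- If $\chi=-1$ and $m,q\ge1$, then $s=q$ is again optimal, and the same conclusion holds.
- If $\chi=-1$ and $q=0$, the only optimal value is $s=0$. If $\chi=-1$ and $m=0$, the only feasible value is $s=q-1$. In both cases all minimizers are safe.
- If $\chi\le-2$, the increments are positive for $s\ge q-1$. Every minimizer has $s<q$ or $s=0$, and is safe.

Theorem 3 completes the proof. ∎

**Proof of Theorem 2:** Evaluating $f$ at the least feasible pair gives $\lambda\le(j+Lq)h=(2d_Z-k)h<ah$. So Theorem 3(i) applies. Put
$$\chi_W=d_W-k+1-H,\qquad \chi_Z=d_Z-c+1-H=\Delta-h+1 .$$
For $H>k$, the number $\chi=\max(\chi_W,\chi_Z)$ has the sign of $H^*-H$. The increment (13) equals $2(s-v)+\chi_W$. If $\chi_W\ge0$, then $h\le m$, so every $0\le s\le h$ is feasible. Four claims finish the proof.

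*If $\chi\ge0$, the least minimizer is safe.* Suppose that it has $s,e\ge1$. If $\chi_Z\ge0$, then $v\ge h\ge s$. If $\chi_W\ge0$, lowering $s$ must strictly increase $f$. This means $2(s-1-v)+\chi_W<0$, so again $v\ge s$. Lowering $e$ is therefore feasible, and it changes $f$ by $-2(e-1+v-s)\le0$. This is a contradiction.

*If $\chi>0$, every minimizer is safe.* Suppose that a minimizer has $s,e\ge1$. If $\chi_Z>0$, then $v>s$, and lowering $e$ strictly decreases $f$. If $\chi_W>0$, then $2(s-1-v)+\chi_W\le0$ gives $v\ge s$. Lowering $e$ cannot decrease $f$, so $e=1$, $v=s$, and $(s,0)$ is also a minimizer. But $f(s,0)-f(s-1,0)=\chi_W>0$. Both cases are contradictory.

For the other two claims, note that a safe minimizer has $v=\Delta_+$. This is immediate if $e=0$. If $s=0$, it holds because (14) is positive. When $\chi\le0$, it follows that $v<h$.

*If $\chi\le0$, the greatest minimizer is not safe.* Suppose that it is safe. Then $s\le v$: either $s=0$, or $e=0$ and (14) is strictly positive. Raising $s$ is feasible and changes $f$ by $2(s-v)+\chi_W\le0$. This is a contradiction.

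*If $\chi<0$, no minimizer is safe.* Take a safe minimizer. If $s\le v$, raising $s$ strictly decreases $f$. If $s>v$, then $e=0$, and (14) forces $s=v+1=\Delta+1<h$. Then $(s,1)$ is also a minimizer, and raising $s$ from there changes $f$ by $\chi_W<0$. Both cases are contradictory. ∎

**Proof of Corollary 1:** For $h\ge m$,
$$\lambda\le f(h-m,c)=m(j+Lq)+Lcq .$$
So $ah>\lambda$ for large $h$. For large $h$ we also have $s\ge h-m>\max(0,\Delta+1)$. By (14), the value $e=0$ is then either infeasible or not optimal. No minimizer is safe. ∎

## E Proof of Proposition 2

In the categorical model, A2 provides vectors $\phi_x$ with $\mathsf G_x^0\phi_x=\sum_{x'}\mathsf G_{x'}^0\mathbf 1$. For fixed $b$, consider
$$\sum_x\Big[b_x^\top\mathsf A\sum_{x'}\mathsf G_{x'}\mathbf 1+(\ell_x^\top\mathsf C_x-b_x^\top\mathsf A)\mathsf G_x\phi_x\Big].$$
This is a linear function of $\eta$, with norm $O(1+|b|)$ uniformly in $H$. It equals $\tau$ at the coupled model and $\tau_0$ at the true model, which gives the bound.

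In the SEM, let $\phi$ be the last column of the matrix $Q$ from Lemma 1, so that $\mathsf G^0\phi=0$ and $\mathsf S^0\phi=1$. The quantity $\operatorname{Cov}(Y-b^\top W,(Z,X))\,\phi$ is a linear function of $\eta$ with norm $O(1+|b|)$. It equals $\tau_0$ at the true model. At the coupled model it equals $\tau\mathsf S\phi=\tau+O(\bar\tau r)$. ∎
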